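# The Entangling Cost of Sample-Optimal Distributed Inner Product Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two distant platforms can estimate the overlap of their $n$-qubit states from $\Theta(\sqrt{2^n})$ copies, but the protocols known to reach this rate use entangling measurements. We determine how much entangling power the rate requires. First, single-qubit measurements need $\Omega(2^{(1/2+c_*)n})$ copies for an absolute constant $c_*>0$. This holds with arbitrary feed-forward within each copy and adaptivity between copies, and indeed for all separable measurements. Second, adaptively chosen ancilla-free circuits of depth $d$ have sample complexity $\sqrt{2^n}\exp(n2^{-\Theta(d)})$ on a line and $\sqrt{2^n}\exp(n2^{-2^{\Theta(d)}})$ with all-to-all connectivity. The optimal rate therefore takes depth $\Theta(\log n)$ and $\Theta(\log\log n)$ respectively, and $\Theta(n)$ two-qubit gates per copy. The lower bounds hold at constant accuracy, for every estimator, and also for purity estimation.

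## I. Introduction

Cross-platform verification compares states prepared on separate quantum devices using only classical communication [1, 2]. Its central task is *distributed inner product estimation* (DIPE): estimating $\mathrm{Tr}[\rho\sigma]$ from copies of unknown $n$-qubit states held in different places. Anshu, Landau and Liu showed that $\Theta(\sqrt{2^n})$ copies are necessary and sufficient at constant accuracy [3].

Zheng *et al.* asked whether simpler circuits reach this rate [4]. They proved that global Clifford circuits do. For brickwork and single-qubit ensembles they obtained average-case bounds of $O(\sqrt{2.18^n})$ and $O(\sqrt{2.5^n})$. Huang, Wang and Xu later showed that $O(2^n)$ copies suffice for single-qubit measurements in the worst case, and asked for lower bounds [5]. Logarithmic depth is known to suffice for the optimal rate, through approximate designs [4, 6, 7] or two-layer Clifford circuits [8].

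The variance of a particular estimator does not show that simple measurements are weaker, and the general lower bounds stop at $\sqrt{2^n}$ [3, 9]. There is also reason to expect no gap. Single-qubit measurements with feed-forward distinguish any two orthogonal pure states [10] and certify every pure state from $O(n)$ copies [11]. Pauli measurements are nearly optimal for pure-state tomography [12]. Two questions remain:

(i) Can adaptive single-qubit measurements perform DIPE with $2^{n/2+o(n)}$ copies?

(ii) How does the best possible sample complexity depend on circuit depth?

In this work we answer the first question negatively and give matching forms of upper and lower bounds for the second. The closest earlier result is due to Du *et al.* [13]. Below the same depth thresholds, they showed that distinguishing a *known* pair of states can take $\exp(n^{\Omega(1)})$ copies. For DIPE we need a loss that *multiplies* $\sqrt{2^n}$, so we must analyze adaptive protocols that already see exponentially many collisions. Moreover, feed-forward defeats any known pair of orthogonal pure states, so question (i) needs a further mechanism.

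Section II sets up the framework and states a lower bound for arbitrary measurement classes. Section III treats single-qubit measurements, and Section IV treats shallow circuits. Proofs are in the Supplemental Material.

## II. General Framework

### A. Protocol

Put $D=2^n$. A *measurement* is a probability measure $\nu$ on unit vectors of $\mathbb C^D$ with $D\int\varphi\varphi^\dagger d\nu=I$. On the state $\rho$, it returns $\varphi$ with law $D\langle\varphi|\rho|\varphi\rangle\,d\nu$. Every POVM is a post-processing of such a measurement.

Let $\mathcal M$ be a class of measurements. An *$\mathcal M$-protocol* repeatedly chooses a platform and some $\nu\in\mathcal M$, and measures a fresh copy. Each choice may depend on shared randomness and on all earlier outcomes of both platforms.

Fix $\varepsilon\in(0,1/2)$. Let $N(\mathcal M)$ be the least number of copies with which some $\mathcal M$-protocol estimates $\mathrm{Tr}[\rho\sigma]$ to within $\varepsilon$, with probability at least $2/3$, for all $\rho,\sigma$. Throughout, $n$ is sufficiently large, and implied constants may depend on $\varepsilon$.

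### B. Sample Complexity

Let $\Phi(A)=A+\frac12(XAX+YAY)$, where $X,Y$ are Pauli matrices. For a unit vector $\varphi$, let $c(\varphi)$ be the largest $c\le1.5^n$ such that
$$\Phi^{\otimes n}(\varphi\varphi^\dagger)\succeq c\,\varphi\varphi^\dagger .$$
Always $c(\varphi)\ge1$.

**Theorem 1.** *Let $\kappa=1.01^n$ and $\lambda\in\{0,\,0.7^n\}$. Let $\tau$ be a state with $0.99^nI\preceq D\tau\preceq\kappa I$. Define*
$$u(\varphi)=D\langle\varphi|\tau|\varphi\rangle,\qquad \omega=\min\Big\{\frac{u}{1+u},\ \frac{\kappa u}{\lambda c}\Big\},\qquad \eta=\sup_{\nu\in\mathcal M}\int\omega\,d\nu ,$$
*where the second entry is $+\infty$ if $\lambda=0$. Then*
$$N(\mathcal M)=\Omega\big(\sqrt D\,\min\{\eta^{-1/2},\,1.005^n\}\big).$$
*For $\lambda=0$ this holds for pure inputs. For $\lambda=0.7^n$ it holds for inputs within trace distance $0.999^n$ of pure states. The same bound holds for estimating the purity of an arbitrary state to within a fixed error below $1/4$.*

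The proof is in Appendix A. The hard states superpose two random vectors with covariances $\tau$ and $I/D$, and the platforms must decide whether their relative signs agree. The sign is visible only on outcomes to which both vectors contribute comparably. This gives the first entry of $\omega$.

For the second entry, we add a small amount of a mixture of many unknown product states. This *mask* creates false collisions that hide the informative ones. Heavy elements play a similar role in classical lower bounds for closeness testing [14].

## III. DIPE with Adaptive Single-Qubit Measurements

Let $\mathrm{Sep}_g$ consist of the measurements in which every vector is a product of single-qubit states and one arbitrary state on at most $2g$ qubits. These qubits may depend on the vector.

Thus $\mathrm{Sep}_0$ covers all separable POVMs, including all single-qubit strategies with feed-forward. The class $\mathrm{Sep}_g$ covers every procedure that uses at most $g$ two-qubit gates on each branch. Its depth, connectivity, ancillas and mid-circuit measurements are unrestricted.

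**Theorem 2.** *With $c_*=4\times10^{-7}$, for every $g\ge0$,*
$$N(\mathrm{Sep}_g)=\Omega\big(2^{(1/2+c_*)n-g}\big).$$

The proof is in Appendix B, and the constant is not optimized. We polarize $\tau$ weakly along $Z$, which forces an informative measurement toward the equator of the Bloch sphere. There the mask is strongest, with $c(\varphi)\approx1.5^n$. A mask of small weight requires $\lambda\ll2^{-n/2}$, and an effective mask requires $\lambda c\gg1$. The two requirements are compatible because $3/2>\sqrt2$.

## IV. DIPE with Shallow Circuits

Let $\mathrm{Line}_d$ and $\mathrm{All}_d$ consist of ancilla-free circuits with $d$ layers of arbitrary two-qubit gates, followed by computational-basis readout. The gates act on neighbors on a line, or on arbitrary pairs, respectively. Single-qubit gates are free.

**Lemma 3.** *There is an absolute constant $C$ such that $N(\mathcal M)=\Omega\big(\sqrt D\exp(n/C^\ell)\big)$, even for pure inputs. Here $d\ge1$, with $\ell=2d$ for $\mathcal M=\mathrm{Line}_d$ and $\ell=2^d$ for $\mathcal M=\mathrm{All}_d$.*

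**Lemma 4.** *For every integer $1\le k\le\log_2n$, a nonadaptive Clifford protocol with an unbiased estimator solves DIPE using $O\big(\varepsilon^{-3}\sqrt D\,e^{O(n/2^k)}\big)$ copies. Its circuits are ancilla-free. They can be chosen to have depth $O(k)$ on a line, or to have depth $O(\log 2k)$ and $O(n)$ gates with all-to-all connectivity.*

The proofs are in Appendices C and D. As in [13], the first uses disjoint light cones and random product states. The second combines the overlapping patches of [6, 7] with code-based hashing [15]. Taking the largest $k$ allowed by the depth gives the following.

**Theorem 5.** *There are absolute constants $c_1,C_1,d_0>0$ such that, for all $d\ge d_0$,*
$$\Omega\big(\sqrt{2^n}\,e^{n2^{-C_1d}}\big)\le N(\mathrm{Line}_d)\le O\big(\sqrt{2^n}\,e^{n2^{-c_1d}}\big),$$
$$\Omega\big(\sqrt{2^n}\,e^{n2^{-2^{C_1d}}}\big)\le N(\mathrm{All}_d)\le O\big(\sqrt{2^n}\,e^{n2^{-2^{c_1d}}}\big).$$
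*The lower bounds hold for every $d\ge1$.*

Every constant depth therefore incurs an exponential overhead. However, the base of the sample complexity approaches $\sqrt2$ exponentially fast in $d$ on a line, and doubly exponentially fast with all-to-all gates.

## V. Conclusions

The following resources per copy are necessary and sufficient for DIPE with $O(\sqrt{2^n})$ copies.

| Resource | Amount | Lower bound |
|---|---|---|
| Two-qubit gates, with feed-forward and ancillas allowed | $\Theta(n)$ | Theorem 2 |
| Depth on a line | $\Theta(\log n)$ | Theorem 5 |
| Depth with all-to-all gates | $\Theta(\log\log n)$ | Theorem 5 |

Lemma 4 attains the first and third rows simultaneously. The depth bounds concern unitary circuits on the data qubits. With ancillas and feed-forward, designs are available in constant depth [16].

We have not determined the exact exponent for single-qubit measurements. It also remains open whether Theorem 2 holds for exactly pure inputs, and what the optimal dependence on $\varepsilon$ is at each depth.

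---

# Supplemental Material

Appendices A–D prove Theorem 1, Theorem 2, Lemma 3 and Lemma 4, in that order. Appendix E collects the facts (F1)–(F5) and two auxiliary lemmas. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms.

## Appendix A: Proof of the General Lower Bound

Let $m=\gamma\sqrt D\min\{\eta^{-1/2},1.005^n\}$, where $\gamma<1$ is a small absolute constant. We show that $m$ copies do not suffice.

Put $q=1+u$ and $b(\varphi)=\lambda m\,c(\varphi)/(Dq(\varphi))$. Then $m\ge\gamma\sqrt D$, and
$$m\le1.422^n,\qquad \frac{m^2\kappa}D\le1.021^n,\qquad \frac{m\kappa}{0.99^nD}\le0.73^n,\qquad b\le0.75^n. \tag{A1}$$
All $o(1)$ terms below are uniform over protocols.

### 1. The hard instance

Let $x=(x_0,x_1)$ be a standard complex Gaussian vector in $\mathbb C^D\oplus\mathbb C^D$. For a hidden sign $h$, set $h_A=1$ and $h_B=h$.

Independently, draw a Poisson number, of mean $e^2\lambda m^2$, of product states $\chi_j$. Each qubit of each $\chi_j$ is independently uniform among the four eigenstates of $X$ and $Y$. Platform $p\in\{A,B\}$ holds the normalization of
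$$\psi_p\psi_p^\dagger+\frac1m\sum_j\chi_j\chi_j^\dagger,\qquad \psi_p=\tau^{1/2}x_0+h_pD^{-1/2}x_1 .$$

The second term is the mask. Its expected trace is $e^2\lambda m\le e^2\,0.996^n$. By Chebyshev's inequality, with probability $1-o(1)$ the two summands of $\psi_p$ have norm $1+o(1)$ and inner product $o(1)$. Hence, with probability $1-o(1)$, the states meet the promise in the theorem, and their overlap is $1-o(1)$ if $h=+$ and $o(1)$ if $h=-$.

The equal mixture of the two states, which a protocol can simulate, has purity $1-o(1)$ or $\frac12+o(1)$. For either task, a successful protocol thus yields records whose laws under $h=\pm$ are at total variation distance at least $\frac13-o(1)$. We bound this distance by $\frac1{10}+o(1)$.

### 2. Continuous time and echoes

During $t\in[0,1]$, let platform $p$ deliver copies of $\psi_p/|\psi_p|$ at Poisson rate $m|\psi_p|^2$, and copies of each $\chi_j$ at rate $1$. Without source labels, these are independent copies of its state.

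Measure each arriving copy with the measurement $\nu_t$ that the protocol currently requests. Pass the outcome to the protocol if it comes from the requested platform. Each request waits a mean time $(1+o(1))/(2m)$, so the protocol finishes by time $1$ with probability $1-o(1)$. Afterwards, use any fixed $\nu\in\mathcal M$.

Condition on the protocol's randomness. Condition also on the mask components that deliver a number of copies other than two, including the randomness used to sample their outcomes. All of this is independent of $h$ and of the remaining sources.

The remaining components deliver pairs. For each ordered pair of platforms, their times $t<t'$ form a Poisson process of intensity $\lambda m^2\,dt\,dt'$. Since $\mathbb E\chi\chi^\dagger=I/D$, the first outcome $\varphi$ has law $\nu_t$. A one-qubit calculation shows that the second copy then has state
$$\mathbb E\big[D|\langle\varphi|\chi\rangle|^2\chi\chi^\dagger\big]=\Phi^{\otimes n}(\varphi\varphi^\dagger)/D .$$
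By the definition of $c$, we may prepare this copy as $\varphi$ itself with probability $c(\varphi)/D$, and otherwise as another state that depends only on $\varphi$. In the first case we call it an *echo*.

Pairs without an echo arrive with intensity $\lambda m^2(1-c/D)\,d\nu_t\,dt\,dt'$. They depend on the other sources only through $\nu_t$, so they can be generated from an independent seed. Condition on this seed too.

What remains is the *reduced record*: the times, platforms and outcomes of the copies of $\psi_p$ and of the echo pairs. It determines the full record. The measurement $\nu_t$ is a function of the reduced record before time $t$, without source labels. It therefore suffices to compare reduced records.

Write $y=(p,\varphi)$, and let $\mu_t$ be counting measure on $\{A,B\}$ times $\nu_t$. Define unit vectors
$$v_y=(\alpha,\ h_p\beta),\qquad \alpha=\sqrt{u/q}\;\tilde\varphi,\qquad \beta=\varphi/\sqrt q,\qquad \tilde\varphi=\frac{\tau^{1/2}\varphi}{|\tau^{1/2}\varphi|}.$$
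Then $D|\langle\varphi|\psi_p\rangle|^2=q\,|v_y^\dagger x|^2$. By completeness of $\nu_t$, the matrix $F=\int q\,v_yv_y^\dagger\,d\mu_t$ does not depend on $\nu_t$, and
$$\mathrm{Tr}F=4,\qquad \|F\|\le4\kappa/D. \tag{A2}$$

Call a point *primary* if it is not an echo. Label each primary point with its *schedule*, the list of times and platforms of its future echoes. Call it a *signal* point if this list is empty. A subscript $s$ denotes the value of a quantity at the point $s$.

Given the labeled past, $x$ has density proportional to
$$\exp(-|x|^2-mt\,x^\dagger Fx)\prod_{s\text{ signal}}|v_s^\dagger x|^2, \tag{A3}$$
as in a boson point process [17]. Let $\Gamma_t$ be the mean of $xx^\dagger$ under (A3). The true labeled process $\mathsf P_h$ has the following intensities with respect to $\mu_t$:

- Empty schedule: $mq\,v_y^\dagger\Gamma_tv_y$.
- One echo at time $t'>t$ on a given platform: $(\lambda m^2c/D)\,dt'=mqb\,dt'$.

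### 3. A reference process

Define
$$H_t^h(y)=\min\Big\{5,\ 1+\sum_{s}|v_y^\dagger v_s|^2\Big\},$$
where the sum runs over all points before time $t$. In the process $\mathsf R_h$, primary points arrive with intensity $mqH_t^h$. Every point $s$ then emits echoes, in the state $\varphi_s$, at rate $b_s$ on each platform. The process $\mathsf R'_h$ is the same, except that echoes emit nothing.

**Lemma 6.** *Let $c_0$ be the constant of Lemma 8. Under $\mathsf R'_h$, the following hold with probability $1-o(1)$. Sums run over primary points.*

1. *There are at most $21m$ primary points and at most $1.07^n$ echoes.*
2. *$\|\sum v_sv_s^\dagger\|\le3$ and $\|\sum\tilde\varphi_s\tilde\varphi_s^\dagger\|\le3$.*
3. *The Gram matrix $G$ of the primary $v_s$ satisfies $\|G-I\|_F^2\le1.03^n$. After at most $1.03^n$ points are deleted, it satisfies $\|G-I\|\le c_0$.*

*Moreover, $\sum\omega_s/q_s\le1050\,m\eta$ with probability at least $0.99-o(1)$.*

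*Proof.* Generate the primary points by thinning proposals of intensity $5mq$. The proposals have total rate $20m$. The expected number of echoes is at most $40m\cdot0.75^n=o(1.07^n)$. This gives item 1.

The other claims pass to subsets, so we prove them for the first $\lfloor21m\rfloor$ proposals. Given the past, a proposal has law $q\mu_t/4$. Therefore, conditionally on the past,
$$\mathbb E\,vv^\dagger\preceq\frac\kappa DI,\qquad \mathbb E\,\tilde\varphi\tilde\varphi^\dagger\preceq\frac{\kappa}{0.99^nD}I,\qquad \mathbb E\,\frac\omega q\le\frac\eta2 .$$
The middle bound uses $q/u\le2/0.99^n$. Item 2 follows from (F1), since $D\cdot0.73^{3n}=o(1)$. Markov's inequality gives the last claim. It also gives the Frobenius bound, since $\mathbb E\|G-I\|_F^2\le(21m)^2\kappa/D$.

Let $w_s$ be the projection of $v_s$ onto the span of the earlier proposals. For a small constant $\zeta$, delete $s$ if $|w_s|^2>\zeta$. The expected number of deletions is at most $(21m)^2\kappa/(\zeta D)=o(1.03^n)$.

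The conditional mean of $w_sw_s^\dagger$ is at most $\kappa I/D$. So (F1) gives $\|\sum w_sw_s^\dagger\|\le3\zeta$ over the retained points, with probability $1-o(1)$. Their vectors $v_s-w_s$ are mutually orthogonal, with squared norms in $[1-\zeta,1]$. The retained Gram matrix is therefore within $O(\sqrt\zeta)\le c_0$ of $I$. ∎

Couple $\mathsf R_h$ and $\mathsf R'_h$ until an echo first emits an echo. By item 1, they differ with probability at most $2\cdot0.75^n\cdot1.07^n+o(1)=o(1)$. In particular, Lemma 6 also holds under $\mathsf R_h$.

### 4. The true process is close to the reference

We apply Lemma 7 to the labeled primary points of $\mathsf R'_h$ and $\mathsf P_h$, drawing schedules at birth. Scheduled echoes are measured by the same rule in both processes, so we may fix the randomness used for their outcomes. The formulas for $\mathsf P_h$ make sense on every labeled history.

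Fix a history that satisfies items 1–3. Under $\mathsf R'_h$, the length of a schedule is Poisson with mean $a=2b(1-t)$. We bound the integral in Lemma 7 separately for each length, writing $H=H_t^h$.

*Two or more echoes.* The contribution is $O(m\cdot0.75^{2n})=o(1)$.

*One echo.* The intensities are $mqb\,dt'$ and $mqbHe^{-a}dt'$. Since $1\le H\le5$, the contribution at time $t$ is
$$O\Big(m\int qb\,\big[(H-1)+b^2\big]\,d\mu_t\Big).$$
By (A2) and item 1, $\int q(H-1)\,d\mu_t=O(m\kappa/D)$. The contribution is thus $O(1.07^n\cdot0.73^n)=o(1)$.

*No echo.* Apply Lemma 8 to (A3) with $T=mtF$. Here $\|T\|=o(1)$ and $\|T\|_F^2\le16m^2\kappa/D$. We obtain
$$\Gamma_t=I+\sum_{s\text{ signal}}v_sv_s^\dagger+\Delta_t,\qquad \|\Delta_t\|_F=O(n\,1.03^n).$$
Let $W_t=\sum v_sv_s^\dagger$ over the earlier non-signal points, so that $\|W_t\|_F\le2\cdot1.07^n$. By item 2, the signal points alone do not reach the cap in $H$. Hence
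$$|v^\dagger\Gamma_tv-He^{-a}|\le|v^\dagger\Delta_tv|+v^\dagger W_tv+10b .$$
For Hermitian $M$, we have $\int q\,(v^\dagger Mv)^2d\mu_t\le\mathrm{Tr}[M^2F]\le\|F\|\|M\|_F^2$. Since $He^{-a}\ge\frac12$, the contribution is
$$O(0.73^n\cdot1.07^{2n})+O(m\cdot0.75^{2n})=o(1).$$

Lemma 7 now shows that $\mathsf P_h$, $\mathsf R_h'$ and $\mathsf R_h$ give reduced records within total variation distance $o(1)$ of each other.

### 5. The two reference processes are close

Erase all labels. The intensity of $\mathsf R_h$ is then
$$mq\,(H_t^h+E_t),\qquad E_t(y)=\sum_s\lambda c_s|\beta^\dagger\beta_s|^2 ,$$
where $E_t$ does not depend on $h$. The integral in Lemma 7 is therefore at most
$$m\int_0^1\!\!\int q\,\frac{(H_t^+-H_t^-)^2}{1+E_t}\,d\mu_t\,dt. \tag{A4}$$

Let $\delta_s$ be the absolute change in $|v_y^\dagger v_s|^2$ when $h$ is flipped. Then
$$|H_t^+-H_t^-|\le\sum_s\delta_s,\qquad \delta_s\le4|\alpha^\dagger\alpha_s|\,|\beta^\dagger\beta_s| .$$
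Work under $\mathsf R_+$, on the events of Lemma 6. Split the earlier points into three groups, which costs a factor of $3$ in (A4).

*Echoes.* By (A2) for both signs, $\int q\,\delta_s^2\,d\mu_t\le8\kappa/D$. This group contributes $O(0.73^n\cdot1.07^{2n})=o(1)$.

*Primary points with $\omega_s=u_s/q_s$.* Write $\alpha_s=|\alpha_s|\tilde\varphi_s$. Cauchy–Schwarz and item 2 give
$$\Big(\sum\delta_s\Big)^2\le48\sum|\alpha_s|^2|\beta^\dagger\beta_s|^2 .$$
Moreover, $\int q\,|\beta^\dagger\beta_s|^2d\nu_t=|\beta_s|^2/D$ and $|\alpha_s|^2|\beta_s|^2=\omega_s/q_s$.

*Other primary points.* Here $\lambda>0$ and $\omega_s=\kappa u_s/(\lambda c_s)$. Cauchy–Schwarz gives
$$\Big(\sum\delta_s\Big)^2\le16E_t\sum\frac{|\alpha^\dagger\alpha_s|^2}{\lambda c_s}.$$
The denominator of (A4) absorbs the factor $E_t$. Moreover, $\int q\,|\alpha^\dagger\alpha_s|^2d\nu_t=\alpha_s^\dagger\tau\alpha_s\le\kappa u_s/(Dq_s)$.

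Altogether, with probability at least $0.99-o(1)$, the quantity (A4) is at most
$$O\Big(\frac mD\sum_{s\text{ primary}}\frac{\omega_s}{q_s}\Big)+o(1)=O\Big(\frac{m^2\eta}D\Big)+o(1)=O(\gamma^2)+o(1).$$
By Lemma 7, the distance between $\mathsf R_+$ and $\mathsf R_-$ is at most $0.01+O(\gamma)+o(1)$. For small $\gamma$, this is at most $\frac1{10}+o(1)$. Theorem 1 follows. ∎

## Appendix B: Proof for Single-Qubit Measurements

Apply Theorem 1 with
$$r=0.01,\qquad \tau=\big((I+rZ)/2\big)^{\otimes n},\qquad \lambda=0.7^n,$$
and put $\theta=r^2/6$. A minimum is at most a weighted geometric mean, and $(1+u)^{1-\theta}\ge\sqrt u$. Therefore
$$\omega\le(\kappa/\lambda)^\theta\sqrt u\;c^{-\theta}. \tag{B1}$$

Let $\xi$ be a one-qubit pure state with Bloch vector $(n_x,n_y,z)$. Then $\Phi(\xi\xi^\dagger)=I+(n_xX+n_yY)/2$. This operator dominates $c_\xi\,\xi\xi^\dagger$, where
$$c_\xi=\frac1{\langle\xi|\Phi(\xi\xi^\dagger)^{-1}|\xi\rangle}=\frac{3+z^2}{2+2z^2},\qquad \frac{3/2}{1+2z^2/3}\le c_\xi\le\frac32 .$$
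On an entangled block we use the constant $1$. Tensoring these operator inequalities shows that $c(\varphi)\ge\prod c_\xi$, where the product runs over the single-qubit factors of $\varphi$.

Bernoulli's inequality gives
$$(1+rz)(1+2z^2/3)^{2\theta}\le(1+rz)(1+2r^2z^2/9)\le(1+rz/2)^2 .$$
So each single-qubit factor contributes at most $(2/3)^\theta\langle\xi|I+rZ/2|\xi\rangle$ to $\sqrt u\,c^{-\theta}$.

An entangled block of $j\le2g$ qubits contributes at most $1.01^{j/2}$. Its expectation of $(I+rZ/2)^{\otimes j}$ is at least $0.995^j$. Hence, for every vector that occurs in $\mathrm{Sep}_g$,
$$\sqrt u\,c^{-\theta}\le4^g(2/3)^{\theta n}\langle\varphi|(I+rZ/2)^{\otimes n}|\varphi\rangle .$$

By completeness, the last factor integrates to $1$ under every measurement. Thus (B1) gives $\eta\le4^g(1.01/1.05)^{\theta n}$. Since $\frac\theta2\log_2(1.05/1.01)>4\times10^{-7}$, Theorem 2 follows. ∎

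## Appendix C: Proof of the Lower Bound for Shallow Circuits

Let $r=0.01$ and $w=n(r^2/3)^\ell/(48\ell^2)$. Then $w\ge n/C_0^\ell$ for an absolute constant $C_0\ge2$. Take $C=C_0^2$.

If $n<C^\ell$, the claim follows from Theorem 1 with $\lambda=0$ and $\eta\le1$. Otherwise $w\ge\sqrt n$ and $d\le n$. In this case it suffices to find $\tau$ with $\eta\le e^{-w}$ for $\lambda=0$.

Draw a random product state $\varrho=\bigotimes_i(I+rP_i)/2$, with the $P_i$ independent and uniform in $\{\pm X,\pm Y,\pm Z\}$. Fix a circuit $U$, and let $p_\varrho$ be its output distribution.

All forward and backward light cones have size at most $\ell$. So at least $n/\ell^2$ outputs have pairwise disjoint backward cones. Given $\varrho$, these output bits are independent, with biases $e_i=\mathrm{Tr}[\varrho\,U^\dagger Z_iU]$. The $e_i$ are themselves independent.

The squared Pauli coefficients of $U^\dagger Z_iU$ sum to $1$ and are supported on weights at most $\ell$. Hence $\mathbb E e_i^2\ge(r^2/3)^\ell$. Discarding bits can only increase the Bhattacharyya coefficient, so
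$$\mathcal B(\varrho):=\sum_a\sqrt{p_\varrho(a)/D}\le\prod_i(1-e_i^2/8),\qquad \mathbb E\,\mathcal B(\varrho)\le e^{-6w}.$$

Call $\varrho$ *exceptional* for $U$ if $\mathcal B(\varrho)>e^{-3w}$. This has probability at most $e^{-3w}$. Let $\tau$ be the average of $M=\lceil e^{2w}\rceil$ independent draws. It satisfies the operator bounds of Theorem 1.

The expected number of exceptional draws is at most $1$. So more than $n^4$ occur with probability at most $1/(n^4)!$. The circuit class has a $2^{-n}$-net in operator norm of size $e^{O(n^3)}$. By a union bound, we can fix draws such that at most $n^4$ are exceptional for each circuit in the net.

For these circuits, subadditivity of $\min\{\cdot,1/D\}$ gives
$$\int\frac u{1+u}\,d\nu\le\sum_a\min\{p_\tau(a),1/D\}\le\frac{n^4}M+\sqrt M\,e^{-3w}.$$
Passing to an arbitrary circuit changes the middle sum by at most $2^{1-n}$. Thus $\eta\le(n^4+4)e^{-2w}\le e^{-w}$, which proves Lemma 3. ∎

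## Appendix D: Proof of the Upper Bound for Shallow Circuits

### 1. Random phases

Consider the functions $f(x)=\sum_ja_jx_j+2\sum_{j<l}b_{jl}x_jx_l \pmod 4$ on $K$ bits. Each satisfies
$$f(x\oplus y)=f(x)+f(y)+2x^{T}B_fy$$
for a symmetric binary matrix $B_f$. The Clifford gate $|x\rangle\mapsto i^{f(x)}|x\rangle$ conjugates $X^xZ^z$ to $X^xZ^{z+B_fx}$, up to a phase.

A *phase ensemble* is the uniform distribution on an additive group of such functions, with the property
$$\mathbb E\;i^{\sum_{a=1}^3[f(x^a)-f(y^a)]}=\mathbf 1\big[\{x^1,x^2,x^3\}=\{y^1,y^2,y^3\}\text{ as multisets}\big]. \tag{D1}$$
By padding, the analogous identity holds for pairs. Applied to $\{x\oplus y,0\}$ and $\{x,y\}$, it shows that $B_fx$ is uniform whenever $x\ne0$.

*On a line.* The full group satisfies (D1); compare [18]. To check this, view the two triples as $3\times K$ arrays. The average vanishes unless corresponding columns have equal weights, and corresponding pairs of columns have overlaps of equal parity.

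Each nonconstant column has a minority row. Given the weights, the overlap parity determines whether two columns have the same minority row. So the arrays differ by a row permutation. A swap network implements every such $f$ in depth $O(K)$.

*With all-to-all gates.* There are binary linear codes of constant rate and relative distance whose encoders are XOR circuits of size $O(K)$ and depth $O(\log2K)$ [19]. Fan-in and fan-out can be taken bounded [20]. Grouping the code bits along a constant-degree expander [21] gives such a code $\mathcal Cx=(\mathcal C_ix)_i$, with constant-size symbols and relative distance above $14/15$.

Put $f(x)=Q(\mathcal Cx)$, where $Q(y)=\sum_if_i(y_i)$ and the $f_i$ are independent and uniform in the full group on one symbol. Six strings have at most $15$ nonzero differences, so some $\mathcal C_i$ is injective on them. This proves (D1).

To implement $f$, we borrow $O(K)$ idle data qubits in an arbitrary state and restore them afterwards. Let $M$ be a linear map with an XOR circuit of the above kind. Assign a borrowed qubit to each gate, and add the gate's inputs into it by CNOTs in topological order. Add the outputs into a borrowed register $y$, and undo the first step.

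This adds $Mx\oplus M'a$ to $y$, where $a$ is the initial content of the gate qubits and $M'$ is linear. Repeating the procedure without the CNOTs controlled by $x$ cancels $M'a$. Finally,
$$f(x)=Q(y\oplus \mathcal Cx)-Q(y)-2y^{T}B_Q\mathcal Cx .$$
The first two phases use $M=\mathcal C$ and constant-depth diagonal gates. The third uses $M=B_Q\mathcal C$, conjugated by Hadamards on $y$. The total size is $O(K)$ and the depth is $O(\log2K)$.

### 2. The ensemble

Split the qubits into $L\le n/k$ consecutive patches of sizes between $k$ and $2k$. Let $V_1$ apply an independent phase ensemble to each patch. Let $V_2$ apply one to each pair of adjacent patches. Use
$$U=\mathsf H^{\otimes n}V_2\,\mathsf H^{\otimes n}V_1,$$
where $\mathsf H$ is the Hadamard gate. With all-to-all gates, process the patches in $O(1)$ rounds, so that enough qubits are idle for borrowing. This gives the claimed depths and gate count.

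*Every Pauli is visible.* Let $w(P)$ be the probability that $UPU^\dagger$ is diagonal. Suppose that $\mathsf H^{\otimes n}V_1$ maps $P$ to $X^xZ^z$. On each patch where $P$ is nontrivial, $x$ is nonzero with probability at least $1-2^{-k}$, independently.

Suppose this happens on all such patches, and let $B$ be the matrix of $V_2$. Then $Bx$ is uniform on a coordinate subspace that contains $z$. The operator $UPU^\dagger$ is diagonal exactly when $Bx=z$. Hence
$$w(P)\ge\frac1{AD},\qquad A=(1-2^{-k})^{-L}. \tag{D2}$$

*Every state is spread out.* Let $p_\rho$ be the output distribution, and put $Y_\rho=D\sum_ap_\rho(a)^2$. Let $\rho'$ be the state after $\mathsf H^{\otimes n}V_1$.

Expand $(Dp_\rho(a))^3$ and average over $V_2$. By (D1), only triples $\mathbf x,\mathbf y$ that agree as multisets on every adjacent pair of patches survive. Denote this symmetric relation by $\mathbf x\sim\mathbf y$. From $|\rho'_{xy}|^2\le\rho'_{xx}\rho'_{yy}$ and the AM–GM inequality,
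$$\mathbb E_{V_2}(Dp_\rho(a))^3\le\sum_{\mathbf x}\#\{\mathbf y:\mathbf y\sim\mathbf x\}\prod_{j=1}^3\rho'_{x^jx^j}.$$

If the three strings of $\mathbf x$ are distinct on a patch, then $\mathbf y$ on that patch determines $\mathbf y$ on the next. So the count is at most $6^{1+J}$, where $J$ is the number of patches on which two of the strings coincide.

On a patch of dimension $D'\ge2^k$, pull the projector onto equal outcomes of two copies back through $\mathsf H^{\otimes n}V_1$ and average. By (D1), the result is $(I+\mathrm{SWAP}-\sum_x|xx\rangle\langle xx|)/D'$, which has norm at most $2^{1-k}$. A union bound over the three pairs, tensored over patches, gives $\mathbb E\,6^J\le(1+30\cdot2^{-k})^L$. Jensen's inequality then yields
$$\mathbb E\,Y_\rho^{3/2}\le A':=6(1+30\cdot2^{-k})^L. \tag{D3}$$

### 3. The estimator

For each sampled $U$, take $m_0=\lceil\sqrt D\rceil$ outcomes $a_i$ from $\rho$ and $m_0$ outcomes $b_j$ from $\sigma$. Ignoring signs in the argument of $w$, define
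$$\mathbb X=\frac1{m_0^2}\sum_{i,j}K_U(a_i\oplus b_j),\qquad K_U(e)=\sum_z\frac{(-1)^{z\cdot e}}{D\,w(U^\dagger Z^zU)} .$$
Then $\mathbb E\,\mathbb X=D^{-1}\sum_P\mathrm{Tr}[P\rho]\,\mathrm{Tr}[P\sigma]=\mathrm{Tr}[\rho\sigma]$.

By (D2), convolution with $K_U$ has operator norm at most $AD$, and $\sum_eK_U(e)^2\le A^2D^2$. Put $Y=\max\{Y_\rho,Y_\sigma\}\ge1$. Given $U$, we have
$$\big|\mathbb E_{a,b}K_U\big|\le AY,\qquad \mathbb E_{a,b}K_U^2\le A^2DY,\qquad \mathbb E_a(\mathbb E_bK_U)^2\le A^2\sqrt D\,Y^{3/2}.$$
The second bound uses $\|p_\rho*p_\sigma\|_\infty\le Y/D$. The third uses $\|p_\rho\|_\infty\le\sqrt{Y/D}$, and it also holds with $a$ and $b$ exchanged.

Expanding the square according to coinciding indices, as in [4], gives
$$\mathbb E[\mathbb X^2\mid U]\le A^2\big(Y^2+Y+2Y^{3/2}\big)\le4A^2Y^2 .$$
By (D3), $\mathbb E|\mathbb X|^{3/2}=O(A^{3/2}A')$. By (F5) and Markov's inequality, it suffices to average $O(A^3A'^2/\varepsilon^3)$ independent rounds. Since $A^3A'^2=O(e^{O(n/2^k)})$, Lemma 4 follows. ∎

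## Appendix E: Useful Lemmas

We use the following published facts.

- **(F1)** [22] Let $M_i\succeq0$ be adapted matrices of dimension $D'$ with $\|M_i\|\le R$ and $\sum_i\mathbb E[M_i\mid\text{past}]\preceq\mu I$. Then $\Pr[\|\sum_iM_i\|\ge3R]\le D'\,(e\mu/3R)^3$.
- **(F2)** [23] The permanent of a positive semidefinite block matrix is at least the product of the permanents of its diagonal blocks.
- **(F3)** [24] For independent uniform signs $\epsilon_s$, we have $\operatorname{per}W=\mathbb E\prod_s\epsilon_s(W\epsilon)_s$.
- **(F4)** [25] If $B$ is real symmetric and $\|B\|$ is below an absolute constant, then $\log\mathbb E\,e^{\epsilon^TB\epsilon}\le\mathrm{Tr}B+O(\|B\|_F^2)$.
- **(F5)** [26] Independent centered variables satisfy $\mathbb E|\sum_i\xi_i|^{3/2}\le2\sum_i\mathbb E|\xi_i|^{3/2}$.

The next lemma is a form of the Hellinger-process bound of [27].

**Lemma 7.** *Let $\mathsf P,\mathsf P'$ be marked point processes on $[0,1]$. Suppose they have predictable intensities $\Lambda,\Lambda'$ with respect to a common predictable measure $\mu_t$, and that their total rates grow at most linearly in the number of past points. If*
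$$\int_0^1\!\!\int\big(\sqrt\Lambda-\sqrt{\Lambda'}\big)^2d\mu_t\,dt\le\zeta$$
*with $\mathsf P$-probability at least $1-\delta$, then $\mathrm{TV}(\mathsf P,\mathsf P')\le\delta+2\sqrt\zeta$.*

*Proof.* Let $\Lambda''$ equal $\Lambda'$ until the running integral first exceeds $\zeta$, and equal $\Lambda$ afterwards. Let $\mathsf P''$ be the resulting law.

Under $\mathsf P$, a history has likelihood $\prod_s\Lambda_s\exp(-\iint\Lambda)$, and similarly under $\mathsf P''$. The Hellinger affinity of these two laws is therefore the mean of $\exp[-\frac12\iint(\sqrt\Lambda-\sqrt{\Lambda''})^2]$ under the non-explosive process of intensity $\sqrt{\Lambda\Lambda''}$. This mean is at least $e^{-\zeta/2}$, so $\mathrm{TV}(\mathsf P,\mathsf P'')\le\sqrt\zeta$.

The processes $\mathsf P''$ and $\mathsf P'$ agree until the switch. The switch has $\mathsf P''$-probability at most $\delta+\sqrt\zeta$. ∎

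The last lemma controls the posterior beyond $\sqrt D$ copies.

**Lemma 8.** *There is an absolute constant $c_0>0$ with the following property. Let $v_1,\dots,v_k\in\mathbb C^{D'}$ be unit vectors with Gram matrix $G$. Suppose that deleting $k_0$ of them leaves a Gram matrix within $c_0$ of $I$ in operator norm. Let $0\preceq T\preceq c_0I$, and let $\pi$ have density proportional to $e^{-|x|^2-x^\dagger Tx}\prod_s|v_s^\dagger x|^2$. Then*
$$\Big\|\mathbb E_\pi xx^\dagger-I-\sum_sv_sv_s^\dagger\Big\|_F=O\Big(1+\|T\|_F^2+\|G-I\|_F^2+k_0\log(2D'+2k)\Big).$$

*Proof.* We first show that, for Hermitian $E$ of sufficiently small operator norm,
$$\log\operatorname{per}(I+E)=\mathrm{Tr}E+O(\|E\|_F^2). \tag{E1}$$
The lower bound follows from (F2) with blocks of size one. For the upper bound, use (F3) and the inequality $|1+z|\le e^{\operatorname{Re}z+|z|^2/2}$. They give $\operatorname{per}(I+E)\le\mathbb E\,e^{\epsilon^TB\epsilon}$, where $B$ is the entrywise real part of $E+E^2/2$. Now apply (F4).

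Let $V_0$ have the retained vectors as its columns. For Hermitian $A$ with $\|A\|\le2c_0$ and a standard complex Gaussian $x$, Wick's formula gives
$$\mathcal Z(A):=\mathbb E\Big[e^{x^\dagger Ax}\prod_{s\text{ retained}}|v_s^\dagger x|^2\Big]=\frac{\operatorname{per}\big(V_0^\dagger(I-A)^{-1}V_0\big)}{\det(I-A)} .$$
Apply (E1) with $E=(V_0^\dagger V_0-I)+V_0^\dagger A(I-A)^{-1}V_0$. The first summand is traceless, and $\|V_0\|^2\le1+c_0$. Hence
$$\log\mathcal Z(A)=\mathrm{Tr}\big[A(I+V_0V_0^\dagger)\big]+O\big(\|A\|_F^2+\|G-I\|_F^2\big).$$

Define $\pi_0$ like $\pi$, using only the retained vectors. For $\|A\|_F\le c_0$, we have $\mathbb E_{\pi_0}e^{x^\dagger Ax}=\mathcal Z(A-T)/\mathcal Z(-T)$. The variational formula for relative entropy therefore gives
$$\mathbb E_\pi x^\dagger Ax\le\mathrm{Tr}\big[A(I+V_0V_0^\dagger)\big]+O\big(1+\|T\|_F^2+\|G-I\|_F^2\big)+\mathrm{KL}(\pi\|\pi_0). \tag{E2}$$

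The matrix with entries $v_s^\dagger(I+T)^{-1}v_{s'}$ is positive semidefinite, with diagonal entries at least $\frac12$. By Wick's formula and (F2),
$$\frac{d\pi}{d\pi_0}\le\prod_{s\text{ deleted}}2|v_s^\dagger x|^2 .$$
Radial integration gives $\mathbb E_\pi x^\dagger(I+T)x=D'+k$. So Jensen's inequality yields $\mathrm{KL}(\pi\|\pi_0)\le k_0\log(2D'+2k)$.

Taking the supremum over $\|A\|_F\le c_0$ in (E2) bounds $\|\mathbb E_\pi xx^\dagger-I-V_0V_0^\dagger\|_F$. Restoring the deleted projectors changes this norm by at most $k_0$. ∎
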